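# Dynamic Flows with Well-Separated Capacity Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic network, flow needs time to traverse an edge. Bläsius, Feilhauer and Westenfelder showed that, without storage at vertices, one change of one capacity can make maximum flows NP-hard to compute and minimum cuts exponentially complex. We determine how much time between changes makes this problem tractable again.

Consider piecewise constant integer capacities and constant transit times. Let $\Lambda$ be the sum of all transit times, and let $W$ be the *volume* of the network, the sum over all edges of transit time times largest capacity. Suppose that one edge changes at a time, and that the changes are at least $W+22\Lambda$ away from each other and from both ends of the considered time interval. Then a maximum flow and a minimum cut can be computed in strongly polynomial time, for any number of changes. With distance $W-\Lambda$, the problem is weakly NP-hard, even if $\Lambda$ is exponentially smaller than $W$.

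As a special case, we prove the conjecture of Bläsius et al. that a single capacity change with infinite considered time can be handled in polynomial time. This remains true if the one edge changes many times, provided that its capacity is monotone.

## 1 Introduction

Dynamic flows, also called flows over time, describe transportation through a network whose edges have transit times. For constant capacities, Ford and Fulkerson [5] showed that one static minimum cost flow computation yields a maximum dynamic flow. In applications, however, roads are closed and links become available, often according to a known schedule.

Piecewise constant capacities are well understood if flow can wait at vertices. Ogier [7] and Fleischer [3] treat zero transit times. For arbitrary transit times and unlimited storage, Hoppe and Tardos [6] give a polynomial algorithm. Sheridan and Chawla obtain faster algorithms for this setting [10] and for the special case of uniform transit times [2].

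Without storage, the general method is the time-expanded network, whose size is exponential in the input size. Bläsius, Feilhauer and Westenfelder [1] proved that one capacity change suffices for weak NP-hardness if the time horizon is finite. With infinite considered time, they proved hardness for two changes of one edge and for one change of a transit time. In each case, minimum cuts can have exponential complexity. They conjectured that the remaining case, one capacity change with infinite considered time, is polynomial. As evidence, they noted that some minimum cut then moves each vertex at most once, and that a linear program finds the best such transition between two given partitions.

In this paper, we prove the conjecture as a consequence of a general theorem: any number of capacity changes can be handled if there is enough time between them. For integer capacities and constant transit times, the relevant time is the volume $W$. This is how long it takes to move the contents of a completely full network through an edge of capacity one.

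If one edge changes at a time, and the changes and the two ends of the time interval are pairwise at least $W+22\Lambda$ apart, we solve the problem exactly in strongly polynomial time (Theorem 2). A monotone sequence of changes of one edge may be counted as a single change. For distance $W-\Lambda$, the problem is weakly NP-hard (Theorem 1). This locates the threshold for tractability at $W$, up to an additive $O(\Lambda)$, which is an exponentially small fraction of $W$ in our hard instances.

We also determine the structure of optimal solutions above the threshold. There is a minimum cut in which each vertex changes partition at most once per capacity change and once near each end of the time interval. Piecewise constant maximum flows can still need exponentially many pieces, but there is always a piecewise cubic maximum flow with polynomially many pieces.

The main difficulty is that the changes cannot be treated independently, however far apart they are. Flow can be parked on cycles and detours, and thereby carried across many changes. We show that it suffices to track one number for each strongly connected part of the residual network, namely the amount of flow in transit there. One static maximum flow computation determines all these numbers.

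Several of our tools are known. Picard and Queyranne [9] describe the family of all static minimum cuts. Dynamic cuts defined by distances go back to [5], and Orlin [8] relates such cuts to the maximum amount of flow in transit. Sending flow backward in time along residual paths is due to Hoppe and Tardos [6]. Our auxiliary network is modeled on the condensed networks of [7, 3], where storage is part of the input. Fleischer and Skutella [4] average flows over time to obtain approximations, while we use averaging to obtain exact flow conservation.

## 2 Preliminaries

We use the model of [1]. Let $G=(V,E)$ be a directed graph, possibly with loops and parallel edges, with source $s$ and target $t$. Each edge $e$ has a rational *transit time* $\tau_e\ge0$. Its *capacity* $u_e(\Theta)$ is a right-continuous step function with nonnegative integer values, given by its finitely many steps. We delete edges whose capacity is always zero and set
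$$\Lambda=\sum_{e\in E}\tau_e,\qquad W=\sum_{e\in E}\tau_e\max_\Theta u_e(\Theta).$$
We assume $\Lambda>0$, as the problem otherwise splits into static ones. Then $W\ge\Lambda>0$.

A *dynamic flow* $f$ with time horizon $T$ specifies measurable rates $0\le f_e(\Theta)\le u_e(\Theta)$ that vanish outside $[0,T-\tau_e]$. Flow entering $e$ at time $\Theta$ arrives at time $\Theta+\tau_e$. At every vertex other than $s$ and $t$, the rates of arriving and departing flow agree at almost all times. The *value* $|f|$ is the net amount reaching $t$.

A *dynamic cut* $S$ assigns to each time a vertex set $S(\Theta)$ containing $s$ but not $t$. In all our cuts, each vertex changes partition finitely often. An edge $e=(v,w)$ *leaves* $S$ at time $\Theta$ if $v\in S(\Theta)$ and $w\notin S(\Theta+\tau_e)$. It *enters* $S$ if $v\notin S(\Theta)$ and $w\in S(\Theta+\tau_e)$. The capacity $\operatorname{cap}(S)$ is obtained by integrating $u_e$ over the times in $[0,T-\tau_e]$ at which $e$ leaves $S$, and summing over all edges.

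By flow conservation, $|f|$ is the total flow leaving $S$ minus the total flow entering it. Hence $|f|\le\operatorname{cap}(S)$. We call $S$ *tight* for $f$ if every edge is saturated whenever it leaves $S$ and has rate zero whenever it enters $S$. In that case, $f$ is maximum and $S$ is minimum.

Following [1], a flow or cut on the whole time axis is optimal with *infinite considered time* if two conditions hold. It is constant before and after some bounded interval. And on every bounded interval, it agrees with an optimal solution for some larger finite time interval.

An *event* consists of an edge $e$ and a closed time interval, possibly a single point. During this interval, $u_e$ changes at least once, all its changes have the same direction, and no other capacity changes. A network is *$\Delta$-separated* if its capacity changes can be grouped into events such that the events and the two times $0$ and $T$ have pairwise distance at least $\Delta$. If such a grouping exists, we find one by joining consecutive changes that are less than $\Delta$ apart.

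## 3 Computational Complexity Below the Threshold

We start with the lower bound. As in [1], we reduce from the partition problem and represent its numbers by a chain of parallel edges. The new ingredient is a loop with large capacity. It turns two long time windows of almost equal length into one short pulse of flow.

**Theorem 1.** *The maximum dynamic flow problem is weakly NP-hard for $(W-\Lambda)$-separated networks with integer capacities. This holds even if there are twelve events, each a single change, and $\Lambda\le2^{-|V|}W$.*

*Proof.* Let $b_1,\dots,b_n$ be positive integers with sum $2L$. We have to decide whether some of them sum to $L$. The vertices are $s,t,w,v_0,\dots,v_n$. Set $q=2L+1$, $N=2^{|V|+2}$, $D=Nq$ and $T=21D$.

For each $j$, two edges lead from $v_{j-1}$ to $v_j$, with transit times $0$ and $b_j$. The vertex $v_n$ has a loop with transit time $q$. These edges always have capacity $1$. The remaining edges have capacity zero outside the following times.

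| Edge | Transit time | Capacity | Times |
|---|---|---|---|
| loop at $w$ | $q$ | $N$ | $[0,9D)$ and $[11D,T]$ |
| $(w,v_0)$ | $0$ | $1$ | $[0,8D)$ |
| $(v_n,w)$ | $0$ | $1$ | $[12D,T]$ |
| $(s,w)$ | $0$ | $1$ | $[3D,4D+1)$ and $[15D,16D)$ |
| $(w,t)$ | $0$ | $1$ | $[6D,7D)$ and $[18D+L,19D+L+1)$ |

The twelve changes and the times $0$ and $T$ are pairwise at least $D$ apart. We have $W=D+q+2L$ and $\Lambda=2q+2L$. Thus $W-\Lambda\le D$ and $\Lambda/W<3/N$. We claim that a flow of value $2D+1$ exists if and only if some subset sums to $L$.

Suppose that such a subset exists. Flow reaching $w$ during $[3D,4D)$ circles in the loop at $w$ for time $3D$ and then moves to $t$. So does the flow reaching $w$ during $[15D+L,16D)$, while that of $[15D,15D+L)$ circles for time $4D$. The rate on the loop never exceeds $N$. The remaining unit reaches $w$ during $[4D,4D+1)$. It takes a path of transit time $L$ to $v_n$, circles there for time $15D$, and moves via $w$ to $t$ during $[19D+L,19D+L+1)$. The total value is $2D+1$.

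Now suppose that no such subset exists. Let $R_j\subseteq\{0,\dots,q-1\}$ be the set of subset sums of $b_1,\dots,b_j$, and let $\rho(\Theta)=\lfloor\Theta\rfloor\bmod q$. Put $v_j$ into $S(\Theta)$ if and only if $\rho(\Theta)\in R_j$. Put $w$ on the side of $v_0$ before time $10D$, and on the side of $v_n$ afterwards. Then only $(s,w)$ and $(w,t)$ contribute to the cut.

Before time $10D$, these two edges contribute $N(q-1)+N=D$. Afterwards they contribute $N(q-|R_n|)+N|R_n|=D$, because the last unit of time in which $(w,t)$ is open has residue $L\notin R_n$. Hence every flow has value at most $2D$. ∎

## 4 Maximum Flows and Minimum Cuts Above the Threshold

We construct a flow together with a tight cut. After collecting some static tools, we show how to pass one event and how to move from one event to the next. We then choose the intermediate states so that these pieces fit together.

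First, we turn the two ends of the time interval into events. Extend all capacities constantly to the whole time axis and rename the terminals to $s_0$ and $t_0$. Add new terminals $s,t$ and edges $(s,s_0)$ and $(t_0,t)$ with transit time zero and capacity $M=1+\sum_e\max_\Theta u_e(\Theta)$. The first new edge has capacity zero before time $0$, and the second has capacity zero from time $T$ on. This leaves $W$ and $\Lambda$ unchanged.

**Lemma 1.** *Let $f$ be a flow in the extended network such that each $f_e$ vanishes outside $[0,T-\tau_e]$, and let $S$ be tight for $f$. Then $f$ and $S$ restrict to a maximum flow and a minimum cut of the original network.*

*Proof.* By the choice of $M$, the new edges are not saturated during $[0,T)$. Tightness gives $s_0\in S(\Theta)$ and $t_0\notin S(\Theta)$ at these times. So the restriction of $S$ is a dynamic cut, and it is tight for the restriction of $f$. ∎

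From now on we work in the extended network. Its events are numbered $1,\dots,k$, including the two new ones. They divide the remaining time into *epochs* $0,\dots,k$ with constant capacity vectors $u^0,\dots,u^k$.

### 4.1 Static Flows and Their Volumes

Let $c$ be a vector of nonnegative integer capacities. A *$c$-flow* is a maximum static flow for $c$, and a *$c$-cut* is the source side of a minimum static cut. A static flow is *acyclic* if there is no directed cycle on which it is positive.

Given a $c$-flow $x$, each edge $e=(v,w)$ has two *arcs*. The forward arc $(v,w)$ has length $\tau_e$ and residual capacity $c_e-x_e$. The backward arc $(w,v)$ has length $-\tau_e$ and residual capacity $x_e$. The *residual graph* consists of the arcs with positive residual capacity, and $v\leadsto w$ denotes reachability in it. Paths and cycles are always simple, so their lengths and the lengths of their initial parts lie in $[-\Lambda,\Lambda]$.

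Two vertices belong to the same *class* of $c$ if no $c$-cut separates them. We use the following facts [9].

- A set containing $s$ but not $t$ is a $c$-cut if and only if no residual arc leaves it.
- The *source class* is $\{v\mid s\leadsto v\}$, and the *target class* is $\{v\mid v\leadsto t\}$.
- Every other class, called *inner*, is a strongly connected component of the residual graph.

In particular, each residual cycle lies within one class. The *volume* of $x$ on a vertex set $Q$ is
$$\operatorname{vol}_Q(x)=\sum_{e=(v,w),\ v\in Q}\tau_ex_e .$$
Augmenting by $m$ along a residual cycle of length $\ell$ in a class $Q$ changes $\operatorname{vol}_Q$ by $m\ell$.

**Lemma 2.**

*(a) The relation $\leadsto$ is the same for all $c$-flows. If $v\leadsto w$ and $v\ne w$, then the residual graph of every $c$-flow admits a flow of value $1$ from $v$ to $w$.*

*(b) There are $c$-flows $x^{\min}$ and $x^{\max}$ that minimize and maximize the volumes of all classes simultaneously, with $x^{\min}$ acyclic. Any choice of class volumes between these bounds is attained by a $c$-flow that agrees with $x^{\min}$ between classes and inside every class whose chosen volume is minimum.*

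*(c) Let $x$ be a $c$-flow and let $Q$ be a class containing no directed cycle on which $x$ is positive. If $x$ is positive on an edge with tail $v\in Q$, then $v\leadsto s$ and $t\leadsto v$.*

*Proof.* (a) The residual capacity leaving a vertex set is its outgoing capacity minus its net outflow. The net outflow is zero or plus or minus the maximum flow value, depending only on which terminals the set contains. So this residual capacity is an integer independent of the $c$-flow. Both claims follow from the static max-flow min-cut theorem.

(b) An edge between different classes crosses a $c$-cut, so all $c$-flows agree on it. The difference of two $c$-flows therefore restricts to a circulation in each class, and $c$-flows can be combined class by class. Thus, maximum flows of minimum and maximum cost with respect to $\tau$ are extreme on every class. As $\tau\ge0$, we can remove all cycles from the former. For the last claim, take a separate convex combination in each class.

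(c) The reverse of a cycle on which $x$ is positive is a residual cycle, so it lies within one class. In a decomposition of $x$ into paths and cycles, the given edge therefore lies on an $s$–$t$ path. The reverse of this path is residual. ∎

The next lemma says that extreme volumes allow a dynamic cut to move between two static cuts without loss.

**Lemma 3.** *Let $x$ be a $c$-flow and let $X,Y$ be $c$-cuts. Suppose that $x$ has maximum volume on each class in $X\setminus Y$ and minimum volume on each class in $Y\setminus X$. Then there is a dynamic cut that starts as $X$, ends as $Y$, and is tight for the constant flow $x$ under the constant capacities $c$. Each vertex changes partition at most once, and all changes lie in $[0,\Lambda]$. Every translate of this cut in time is tight as well.*

*Proof.* There is no positive residual cycle in $X\setminus Y$. For $v\in X\setminus Y$, let $\alpha_v$ be the maximum length of a residual path in $X\setminus Y$ ending at $v$, where the trivial path is allowed. Put $v$ into $S(\Theta)$ for $\Theta<\alpha_v$.

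Likewise, there is no negative residual cycle in $Y\setminus X$. For $v\in Y\setminus X$, let $\alpha_v$ be $\Lambda$ plus the minimum length of a residual path in $Y\setminus X$ ending at $v$. Put $v$ into $S(\Theta)$ for $\Theta\ge\alpha_v$. All $\alpha_v$ lie in $[0,\Lambda]$. Vertices of $X\cap Y$ are always in $S$, and the remaining vertices never are.

Tightness means that $v\in S(\Theta)$ implies $w\in S(\Theta+\ell)$ for every residual arc $(v,w)$ of length $\ell$. This is clear for $w\in X\cap Y$. As no residual arc leaves $X$ or $Y$, only two cases remain. If $v,w\in X\setminus Y$, then $\Theta+\ell<\alpha_v+\ell\le\alpha_w$. If $v,w\in Y\setminus X$, then $\Theta+\ell\ge\alpha_v+\ell\ge\alpha_w$. ∎

We modify flows by adding *chains*, as in [6]. Let $P$ be a path or cycle of arcs from $v$ to $w$ with length $\ell$, and let $\psi$ be a function of time. *Sending $\psi$ along $P$* means the following.

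- For a forward arc that starts at distance $d$ from $v$ along $P$, add $\psi(\Theta-d)$ to the rate of its edge.
- For a backward arc that ends at distance $d$, subtract $\psi(\Theta-d)$ from the rate of its edge.

These terms cancel at all intermediate vertices. The net effect is to remove flow from $v$ at rate $\psi(\Theta)$ and to deliver flow to $w$ at rate $\psi(\Theta-\ell)$.

### 4.2 Passing an Event

Fix an event on the edge $e=(a,b)$. Let $u^-\le u^+$ be the capacity vectors of the two adjacent epochs, which we call the *low side* and the *high side*. Either one may come first. Let $r^-$ and $r^+$ be their maximum flow values and set $\delta=r^+-r^-$. Let $\hat u$ be obtained from $u^-$ by adding $\delta$ to the capacity of $e$.

**Lemma 4.**

*(a) We have $u^-\le\hat u\le u^+$, and the maximum flow value for $\hat u$ is $r^+$. Every $u^-$-cut and every $u^+$-cut is a $\hat u$-cut.*

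*(b) If $\delta>0$, then $e$ leaves every $u^-$-cut and is saturated by every $\hat u$-flow.*

*(c) Every $\hat u$-flow $x$ contains a flow $p\le x$ of value $\delta$ that consists of at most $|E|$ weighted $s$–$t$ paths through $e$. The flow $x-p$ is a $u^-$-flow, and these paths avoid all inner classes of $u^-$.*

*Proof.* (a) We have $\delta\le u^+_e-u^-_e$, so $\hat u\le u^+$. A static cut that $e$ leaves has $\hat u$-capacity at least $r^-+\delta=r^+$. Any other cut has the same capacity as under $u^+$, which is also at least $r^+$. Finally, all $u^-$-cuts and $u^+$-cuts have $\hat u$-capacity at most $r^+$.

(b) A $u^-$-cut that $e$ does not leave would have capacity $r^-<r^+$ under $u^+$. The second claim now follows from (a).

(c) For $\delta=0$, take $p=0$. Otherwise, no flow of $x$ enters a $u^-$-cut, by (a). So in a decomposition of $x$, no cycle contains $e$, and each path through $e$ leaves each $u^-$-cut exactly once, namely on $e$. Its vertices up to $a$ thus lie in the source class of $u^-$, and its other vertices lie in the target class. As $x_e=u^-_e+\delta$, we can select such paths with total weight $\delta$. Then $x-p$ is feasible for $u^-$ and has value $r^-$. ∎

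To pass the event, we switch these paths on or off in step with the capacity of $e$.

**Lemma 5.** *Let $x$ and $p$ be as in Lemma 4. Let $X$ be a minimum static cut for the epoch before the event, and $Y$ one for the epoch after it. Suppose that $x$ has maximum volume on each class of $\hat u$ in $X\setminus Y$ and minimum volume on each class of $\hat u$ in $Y\setminus X$. Then, in the network where only this event takes place, there are a flow $f$ on the whole time axis and a cut $S$ tight for $f$ with the following properties.*

- *At distance more than $\Lambda$ from the event, $f$ equals $x$ on the high side and $x-p$ on the low side.*
- *The cut moves from $X$ to $Y$. Each vertex changes partition at most once, within distance $2\Lambda$ of the event.*

*Proof.* By Lemmas 4(a) and 3, there is a cut from $X$ to $Y$ that is tight for the constant flow $x$ under $\hat u$. We choose $S$ as a suitable translate of it. Let $X^+$ be the one of $X,Y$ that belongs to the high side.

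First let $\delta=0$. Take $f=x$ and place the partition changes on the low side, at distance between $\Lambda$ and $2\Lambda$ from the event. The cut $X^+$ has the same capacity under $u^+$ and under $\hat u=u^-$, so $e$ does not leave it. Hence $e$ does not leave $S$ at any time with $u_e(\Theta)\ne\hat u_e$, and $S$ is tight.

Now let $\delta>0$ and define
$$\varphi(\Theta)=\frac{\min\{u_e(\Theta),\hat u_e\}-u^-_e}{\delta}\in[0,1].$$
Start with the constant flow $x-p$. For each path $P$ of $p$, with weight $m_P$, add the chain along $P$ whose rate on $e$ is $m_P\varphi(\Theta)$. The resulting flow $f$ lies between $x-p$ and $x$, and $f_e(\Theta)=\min\{u_e(\Theta),\hat u_e\}$. So it is feasible and has the first property.

Call a time *scarce* if $\varphi(\Theta)<1$. Since the event is monotone, it contains a time $\Theta^*$ such that the scarce times are $(-\infty,\Theta^*)$ for an increase and $[\Theta^*,\infty)$ for a decrease. We translate $S$ so that the following holds.

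> $(*)$ The edge $e$ leaves $S$ at every scarce time. At other times, it leaves $S$ only if $u_e(\Theta)=\hat u_e$.

The edge $e$ leaves the cut of the low side, and it does not enter $X^+$ because $x_e>0$. There are two cases.

- If $e$ also leaves $X^+$, then $u^+=\hat u$, since $X^+$ has capacity $r^+$ under both. Neither $a$ nor $b$ changes partition, so every translate satisfies $(*)$. We take one whose changes are within distance $\Lambda$ of $\Theta^*$.
- Otherwise, exactly one of $a,b$ changes partition. We translate $S$ so that $a$ changes at time $\Theta^*$, or $b$ at time $\Theta^*+\tau_e$. Then $e$ leaves $S$ exactly at the scarce times.

In both cases the second property holds.

It remains to show that $S$ is tight for $f$. The edge $e$ never enters $S$, and by $(*)$ it is saturated whenever it leaves $S$. For an edge $e'\ne e$, we only need to consider times $\Theta$ with $f_{e'}(\Theta)\ne x_{e'}$. For such a time, there is a path $P$ of $p$ on which a particle that enters $e'$ at time $\Theta$ enters $e$ at a scarce time.

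Since $x$ is positive on $P$ and $S$ is tight for $x$, this particle never moves from outside $S$ into $S$. By $(*)$, it leaves $S$ on $e$. It is thus inside $S$ everywhere before $e$ and outside everywhere after $e$. Hence $e'$ neither leaves nor enters $S$ at time $\Theta$. ∎

### 4.3 Moving Volume Between Events

Within an epoch with capacities $c$, we need to turn one $c$-flow $y$ into another $c$-flow $z$ while a given $c$-cut $X$ stays tight. Decompose the circulation $z-y$ into at most $|E|$ cycles $C_j$ with weights $m_j>0$ and lengths $\ell_j$. We do so *conformally*: an edge $e$ is used forward only if $z_e>y_e$, and backward only if $z_e<y_e$.

Switching on a cycle of negative length releases the volume $m_j|\ell_j|$, while a cycle of positive length has to be filled with this volume. A *transfer plan* for $(y,z,X)$ is a list of triples $(C,C',\mu)$ with $\mu>0$ and the following properties.

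- $C$ is a negative cycle of the decomposition or a terminal, and $C'$ is a positive cycle or a terminal. They are not both terminals.
- $C\leadsto C'$, and both lie on the same side of $X$.
- For every cycle with $\ell_j\ne0$, the amounts $\mu$ of its triples sum to $m_j|\ell_j|$.

By conformality, the total amount in a plan satisfies
$$\sum\mu\ \le\ \sum_jm_j|\ell_j|\ \le\ \sum_e\tau_e|z_e-y_e|\ \le\ W.\tag{1}$$

Executing a plan poses two problems. Without storage, one cycle has to release flow at exactly the rate at which another absorbs it. Moreover, the route between them can disappear as the flow changes. We solve the first problem by averaging over both cycle lengths. We solve the second by gradually moving from routes available for $y$ to routes available for $z$.

**Lemma 6.** *Given a transfer plan for $(y,z,X)$ and an interval of length $W+16\Lambda$, there is a flow under the constant capacities $c$ that equals $y$ before the interval and $z$ after it, and for which the constant cut $X$ is tight. It is piecewise polynomial of degree at most three. It can be computed in strongly polynomial time from the network and the plan.*

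*Proof.* Set $R=W+10\Lambda$ and translate the interval to $[-3\Lambda,R+3\Lambda]$. For a function $g$ with bounded support, write $Ig(\Theta)=\int_{-\infty}^\Theta g$. Let
$$\lambda(\Theta)=\min\Big\{1,\max\Big\{0,\frac{\Theta-5\Lambda}{W}\Big\}\Big\}.$$
Define $g^y=(1-\lambda)/R$ and $g^z=\lambda/R$ on $[0,R]$, and let both be zero elsewhere. Then $\Gamma=I(g^y+g^z)$ rises linearly from $0$ to $1$ on $[0,R]$. Directly from the definitions,
$$Wg^y(\Theta)\le1-\Gamma(\Theta+5\Lambda),\qquad Wg^z(\Theta)\le\Gamma(\Theta-5\Lambda).\tag{2}$$
For $\ell\ne0$, let $\beta_\ell$ be the uniform probability density on the interval between $0$ and $\ell$. Let convolution with $\beta_0$ be the identity. For either sign of $\ell$,
$$Ig(\Theta-\ell)-Ig(\Theta)=-\ell\,(g*\beta_\ell)(\Theta).\tag{3}$$

*Construction.* Fix a starting vertex on each cycle. Begin with the constant flow $y$, and send $m_j\Gamma$ along each cycle $C_j$ of length zero.

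Next, consider a triple $(C,C',\mu)$ with starting vertices $v,v'$ and lengths $\ell\le0\le\ell'$. A terminal counts as its own starting vertex and has length zero. For each $x\in\{y,z\}$, Lemma 2(a) provides paths $P$ from $v$ to $v'$ with weights $\kappa_P$ that sum to $1$ and respect the residual capacities of $x$. For $v=v'$, we use the trivial path. For each such $x$ and $P$, let $d$ be the length of $P$, set $g=\mu\kappa_Pg^x$, and send

- $\psi=g*\beta_\ell*\beta_{\ell'}$ along $P$,
- $I(g*\beta_{\ell'})/|\ell|$ along $C$, unless $C$ is a terminal,
- $\Theta\mapsto I(g*\beta_\ell)(\Theta-d)/\ell'$ along $C'$, unless $C'$ is a terminal.

There are polynomially many chains, and each has a constant number of pieces of degree at most three.

*Flow conservation.* By (3), the chain on $C$ delivers $\psi(\Theta)$ to $v$, which is what the chain on $P$ removes. Again by (3), the chain on $C'$ removes $\psi(\Theta-d)$ from $v'$, which is what the chain on $P$ delivers. Chains on cycles of length zero conserve flow by themselves.

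*Capacities.* Fix an edge $e$ and a time $\Theta$. A chain that a triple sends along a cycle $C_j$ through $e$ has rate $\mu\kappa_P/|\ell_j|$ times an average of values of $Ig^x$. These values are taken at times within $3\Lambda$ of $\Theta$, since the convolution, the delay $d$ and the position of $e$ on the cycle each account for at most $\Lambda$.

Both $Ig^y$ and $Ig^z$ are nondecreasing. Summing over all chains on $C_j$, its total rate on $e$ thus lies between $m_j\Gamma(\Theta-3\Lambda)$ and $m_j\Gamma(\Theta+3\Lambda)$. This also holds for cycles of length zero. By conformality, $y$ and the chains on cycles together give $e$ the rate $(1-\gamma)y_e+\gamma z_e$ for some $\gamma$ with
$$\Gamma(\Theta-3\Lambda)\le\gamma\le\Gamma(\Theta+3\Lambda).\tag{4}$$

Take either arc of $e$, and let $\rho^y$ and $\rho^z$ be its residual capacities for $y$ and $z$. The chains on cycles leave it the residual capacity $(1-\gamma)\rho^y+\gamma\rho^z$. The chains on paths average values of $g^y$ or $g^z$ at times within $2\Lambda$ of $\Theta$. For each triple and each $x$, the paths through this arc have total weight at most $\rho^x$. By (1) and (2), the total rate of these chains on the arc is therefore at most
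$$\big(1-\Gamma(\Theta+3\Lambda)\big)\rho^y+\Gamma(\Theta-3\Lambda)\rho^z\ \le\ (1-\gamma)\rho^y+\gamma\rho^z .$$
Applied to both arcs, this gives $0\le f_e(\Theta)\le c_e$. The same bound and (4) show that $f=y$ before time $-3\Lambda$ and $f=z$ after time $R+3\Lambda$.

*Tightness.* No residual arc of $y$ or $z$ leaves $X$. A residual cycle, or a residual path with both ends on the same side of $X$, thus never crosses $X$. So all edges crossing $X$ keep their rates from $y$. ∎

### 4.4 Choosing the Volumes

It remains to choose a static flow for each event and a static cut for each epoch such that Lemmas 5 and 6 apply everywhere. We obtain them from one static network $H$, in which flow represents volume.

The network $H$ has a source $\sigma$, a target $\omega$, and a node $(i,K)$ for each $1\le i<k$ and each inner class $K$ of $u^i$. For $1\le i<k$, let $\eta_i$ map the source class of $u^i$ to $\sigma$, the target class to $\omega$, and the vertices of an inner class $K$ to $(i,K)$. Let $\eta_0$ map $s$ to $\sigma$ and all other vertices to $\omega$. Let $\eta_k$ map $t$ to $\omega$ and all other vertices to $\sigma$.

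Write $\hat u^i$ for the vector $\hat u$ of event $i$. Note that $\{s\}$ is a $u^0$-cut and $V\setminus\{t\}$ is a $u^k$-cut, as both have capacity zero. So by Lemma 4(a), $\eta_{i-1}$ and $\eta_i$ are constant on every class of $\hat u^i$. The network $H$ has two types of edges.

- *Storage edges.* For each event $i$ and each class $Q$ of $\hat u^i$, there is an edge from $\eta_{i-1}(Q)$ to $\eta_i(Q)$. Its lower and upper bounds are the minimum and maximum of $\operatorname{vol}_Q$ over all $\hat u^i$-flows. If its head is $\sigma$ or its tail is $\omega$, the edge is *fixed*, meaning that its upper bound is reduced to its lower bound.
- *Transfer edges.* These have lower bound zero and infinite capacity. For distinct inner classes $K\leadsto K'$ of epoch $i$, there is an edge from $(i,K)$ to $(i,K')$. There is an edge from $(i,K)$ to $\sigma$ if $K\leadsto s$ in epoch $i$, and one from $\omega$ to $(i,K)$ if $t\leadsto K$.

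Given values on the storage edges within their bounds, Lemma 2(b) yields a $\hat u^i$-flow $x^i$ with these volumes for every event. Lemma 4(c) yields a flow $p^i$. We assign $x^i$ to the high side of the event and $x^i-p^i$ to its low side. Call the flow before event $i$ $z^{i-1}$, and the flow after it $y^i$. For $1\le i<k$, epoch $i$ then starts with the $u^i$-flow $y^i\le x^i$ and ends with the $u^i$-flow $z^i\le x^{i+1}$.

The paths of each $p^i$ avoid the inner classes of the low side. Hence the net inflow of the node $(i,K)$ on storage edges is
$$\operatorname{vol}_K(x^i)-\operatorname{vol}_K(x^{i+1})=\operatorname{vol}_K(y^i)-\operatorname{vol}_K(z^i).\tag{5}$$

**Lemma 7.** *The network $H$ has a feasible flow. Let $h$ be a maximum one and define $x^i,y^i,z^i$ from it as above. Let $Z$ be the set of nodes reachable from $\sigma$ in the residual network of $h$, and let $S_i=\{v\mid\eta_i(v)\in Z\}$. Then the following hold.*

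*(a) Each $S_i$ is a $u^i$-cut.*

*(b) The flow $x^i$ has maximum volume on each class of $\hat u^i$ in $S_{i-1}\setminus S_i$, and minimum volume on each class of $\hat u^i$ in $S_i\setminus S_{i-1}$.*

*(c) We have $z^0=y^k=0$.*

*(d) For $1\le i<k$, there is a transfer plan of polynomial size for $(y^i,z^i,S_i)$.*

*Proof.* To obtain a feasible flow, put every storage edge at its lower bound. Then all $y^i$ and $z^i$ are acyclic. If (5) is nonzero at $(i,K)$, then $y^i$ or $z^i$ is positive on an edge with tail in $K$. By Lemma 2(c), the node has transfer edges to $\sigma$ and from $\omega$, and one of them can make up the difference.

All edges out of $\sigma$ have finite capacity, so a maximum flow $h$ exists and $\omega\notin Z$. Edges leaving $Z$ are at their upper bounds, and edges entering $Z$ are at their lower bounds. In particular, no transfer edge leaves $Z$, and those entering $Z$ carry no flow.

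(a) We have $S_0=\{s\}$ and $S_k=V\setminus\{t\}$. Any other $S_i$ is a union of classes that contains the source class and avoids the target class. No residual arc leaves the source class. A residual arc out of an inner class ends in the source class or in another inner class, and in the latter case it gives a transfer edge. So no residual arc leaves $S_i$.

(b) The storage edge of a class in $S_{i-1}\setminus S_i$ leaves $Z$. Its head is not $\sigma$ and its tail is not $\omega$, so it is not fixed and carries the maximum volume. The storage edge of a class in $S_i\setminus S_{i-1}$ enters $Z$ and carries the minimum volume.

(c) All storage edges of events $1$ and $k$ are fixed. Thus $z^0$ and $y^k$ are acyclic flows of value zero.

(d) Take a conformal decomposition of $z^i-y^i$. Each of its cycles lies within one class of $u^i$. We treat the three kinds of classes in turn.

Consider the source class. We pair each of its positive cycles with $s$, from which it is reachable. The storage edges of event $i$ that lead into this class are fixed. So on the edges inside it, $x^i$ agrees with the acyclic flow $x^{\min}$ for $\hat u^i$, and $y^i\le x^i$ is positive on no directed cycle there. A negative cycle contains a backward arc, whose edge is positive in $y^i$. By Lemma 2(c), this cycle reaches $s$, and we pair it with $s$.

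Consider the target class. We pair each of its negative cycles with $t$, which it reaches. The storage edges of event $i+1$ that lead out of this class are fixed, so $z^i$ is positive on no directed cycle inside it. A positive cycle contains a forward arc, whose edge is positive in $z^i$. By Lemma 2(c), it is reachable from $t$, and we pair it with $t$.

Finally, consider the inner classes, and restrict $h$ to the transfer edges of epoch $i$. By (5), the net inflow of $(i,K)$ on these edges is
$$\operatorname{vol}_K(z^i)-\operatorname{vol}_K(y^i)=\sum_{C_j\text{ in }K}m_j\ell_j .$$
Attach each negative cycle in $K$ to this node as a source with supply $m_j|\ell_j|$, and each positive cycle as a sink with demand $m_j\ell_j$. Decompose the resulting flow into paths, and discard those from $\omega$ to $\sigma$.

Each remaining path starts at a negative cycle or at $\omega$, and ends at a positive cycle or at $\sigma$. Reading $\omega$ as $t$ and $\sigma$ as $s$ gives the required triples. They satisfy $C\leadsto C'$ because inner classes are strongly connected. Both ends are on the same side of $S_i$ because no transfer edge with positive flow crosses $Z$. ∎

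We can now put the pieces together.

**Theorem 2.** *For every $(W+22\Lambda)$-separated network with integer capacities and constant transit times, a maximum dynamic flow and a minimum dynamic cut can be computed in strongly polynomial time. In the cut, each vertex changes partition at most once per event and once near each end of $[0,T]$. The flow is piecewise polynomial of degree at most three, with polynomially many pieces.*

*Proof.* Compute the flows and cuts of Lemma 7. At event $i$, apply Lemma 5 to $x^i$, $S_{i-1}$ and $S_i$. Each epoch $i$ with $1\le i<k$ contains an interval of length $W+16\Lambda$ at distance at least $3\Lambda$ from both adjacent events. In this interval, apply Lemma 6 to $(y^i,z^i,S_i)$. At all other times, keep the flow and the cut constant.

Consecutive constructions agree with the same static flow on an interval of length at least $2\Lambda$. Flow conservation at time $\Theta$ only involves rates during $[\Theta-\Lambda,\Theta]$, so the constructions combine to a feasible flow $f$.

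Whether an edge leaves or enters the cut at time $\Theta$ only depends on the cut during $[\Theta,\Theta+\Lambda]$. If $\Theta$ is within distance $3\Lambda$ of an event, only the partition changes of that event matter, and Lemma 5 gives tightness. Otherwise, the cut equals $S_i$ throughout this window, where $i$ is the current epoch. The flow at time $\Theta$ is then a $u^i$-flow or comes from Lemma 6, and $S_i$ is tight in both cases.

By Lemma 7(c), the flow around the first event consists only of chains on $s$–$t$ paths that leave $s$ from time $0$ on. The flow around the last event consists only of such chains that reach $t$ by time $T$. Thus each $f_e$ vanishes outside $[0,T-\tau_e]$, and Lemma 1 shows optimality.

The algorithm performs polynomially many static maximum flow, minimum cost flow, shortest path and flow decomposition computations on networks of polynomial size. All of them take strongly polynomial time; for minimum cost flows, see [11]. The remaining steps form and add polynomially many polynomials of bounded degree, whose coefficients have polynomial encoding length. ∎

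Note that $H$ does not depend on the times at which the events take place. This lets us move the ends of the time interval to infinity, which proves Conjecture 1 of [1].

**Corollary 1.** *With infinite considered time, integer capacities and constant transit times, a minimum cut and a maximum flow can be computed in strongly polynomial time if the changes form events that are pairwise at least $W+22\Lambda$ apart.*

*In particular, for rational capacities and without any condition on distances, the problem is solvable in polynomial time if only one edge changes and its capacity is a monotone step function. In this case, there is a minimum cut in which each vertex changes partition at most once.*

*Proof.* Choose a finite time interval whose ends are at least $W+22\Lambda$ away from all events, and apply Theorem 2. In epochs $1$ and $k-1$, place the interval of Lemma 6 as close as permitted to the original events.

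Moving the two ends outward now only prolongs the stretches in which flow and cut equal $(y^1,S_1)$ and $(z^{k-1},S_{k-1})$. Extend these two stretches to infinity. On every bounded interval, the resulting flow and cut agree with optimal ones for all sufficiently large finite time intervals.

If one edge changes monotonically, we scale the capacities to integers and group all changes into one event. ∎

By [1], the second statement fails unless $\mathrm P=\mathrm{NP}$ if the capacity may rise and then fall, or if a transit time changes instead of a capacity.

Finally, Theorem 2 has to use pieces that are not constant. Although the cuts are simple, piecewise constant flows can remain exponentially complex above the threshold.

**Proposition 1.** *For every positive integer $N$, there is a $(W+22\Lambda)$-separated network of encoding length $O(1+\log N)$ with one capacity change in which every piecewise constant maximum flow changes at least $N$ times.*

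*Proof.* Take edges $(s,v)$ and $(v,t)$ with transit time zero, and a loop at $v$ with transit time $1$ and capacity $N$. The edge $(s,v)$ has capacity $1$. The capacity of $(v,t)$ rises from $0$ to $2$ at time $D=N+22$, and $T=2D$.

The value of a flow is at most $D$ plus the content of the loop at time $D$. The value $D+N$ is attained by filling the loop at rate $1$ before the change and emptying it at rate $1$ afterwards. So in every maximum flow, the rate $g$ on the loop equals $N$ almost everywhere on $[D-1,D]$. Flow conservation gives $g(\Theta)\le g(\Theta-1)+1$, and $g$ vanishes before time $0$. Hence $g$ takes at least $N+1$ different values. ∎
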